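\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\overline\Omega}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Sys}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title{Young measure relaxation gaps for control-affine systems with smooth state constraints: generic absence or structural stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

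\begin{abstract}
We study when the Young measure relaxation of a state-constrained optimal control problem is exact for a generic control-affine system. The control vector fields are pointwise independent, the control set is compact with semialgebraic convex hull $K$, and the compact state constraint is cut out by smooth transversal inequalities. Let $k$ be the largest number of them that are active at one point. We prove a dichotomy governed by the faces of $K$ of dimensions $1,\dots,k+1$. If the nearest-point projection onto $K$ almost never lands in the relative interior of such a face, then, for an open and dense set of systems, every relaxed trajectory is a limit of ordinary ones that have the same endpoints and obey the constraint. There is then no gap for any initial point, target set, horizon or continuous running cost, although no convexity, controllability or inward pointing condition is assumed. Otherwise, provided there are more states than inputs, there is an open set of systems each of which has a gap of a fixed size for suitable endpoints. For a smooth domain and controls in a ball, the first alternative holds precisely when there are at least three inputs.
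\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{Main question}

Consider a control-affine system with smooth ($C^\infty$) vector fields on $\R^d$,
\[
f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad u\in U,
\]
where $U\subset\R^m$ is nonempty and compact, and let $K=\operatorname{conv}U$. The state is confined to a nonempty compact set
\[
\Om=\{x\in\R^d: h_1(x)\ge0,\dots,h_r(x)\ge0\}.
\]
We assume throughout that the $h_\alpha$ are smooth and that, at each $x\in\Om$, the differentials of the active constraints $J(x)=\{\alpha:h_\alpha(x)=0\}$ are linearly independent. We set $k=\max_{x\in\Om}|J(x)|$, so that $k=1$ for a domain with smooth boundary.

Given $\mathbf x_0\in\Om$, a target $X\subset\Om$, a horizon $T>0$, a continuous running cost $L$ and a terminal cost $g$, the classical value is
\[
\Mc=\Mc(\Om,X)=\inf_u\ \int_0^TL(t,\gamma(t),u(t))\,dt+g(\gamma(T)).
\]
The infimum runs over measurable $u\colon[0,T]\to U$ for which the solution of $\dot\gamma=f(\gamma,u)$, $\gamma(0)=\mathbf x_0$, stays in $\Om$ and ends in $X$. A \emph{Young measure} is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. Its integral curve solves $\dot\gamma=f(\gamma,\bar u)$, where $\bar u(t)=\int u\,d\nu_t(u)\in K$, and we call $\nu$ \emph{admissible} if this curve stays in $\Om$. The relaxed value is
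\[
\My=\My(\Om,X)=\inf_\nu\ \int_0^T\!\!\int_UL(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)),
\]
under the same conditions on $\gamma$. One has $\My\le\Mc$, and a strict inequality is called a \emph{relaxation gap}.

Equality holds when the velocities and the cost are suitably convex \cite{V93}. Without convexity, it follows from the Filippov--Wa\.zewski theorem if the endpoint is free and an inward pointing condition holds on the boundary \cite{FR,AKR2}; see \cite{CKR} for a version of that condition involving Lie brackets. Gaps have two known sources.
\begin{itemize}
\item The target. A point may be reachable only through a chattering control \cite{PV}.
\item The state constraint. Augier, Korda and Rios-Zertuche \cite{AKR1} propose a smooth example with two inputs, in which the boundary twists around a trajectory.\footnote{We do not use this example, and we could not verify one step of its proof. The identity $\phi^{f_1}_r(\varphi(y))=\varphi(y+re_1)$, which serves there to write the ball-box theorem in coordinates, fails when $y_2\neq0$.}
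\end{itemize}
In \cite[\S6]{AKR2} these authors leave open whether gaps have any genericity or structural stability properties. We address this in the following form:
\begin{equation}\label{eq:question}
\text{For which $U$ and $\Om$ does a generic system satisfy $\Mc=\My$ for all $\mathbf x_0,X,T,L,g$?}
\end{equation}

The usual tools do not decide \eqref{eq:question}. The inward pointing condition fails on an open set of systems. A gap forces abnormality in the maximum principle \cite{Warga,PV,FM} (see \cite{MPR} for a higher-order version in impulsive control), but abnormal trajectories cannot be perturbed away, since they include those that end on the boundary of the reachable set.

\paragraph{Occupation measure relaxation.}
The value $\My$ is also that of the linear program over occupation measures \cite[Lem.~1]{AKR2}, which the moment-sums-of-squares hierarchy approximates when the data are polynomial \cite{LHPT}. Question \eqref{eq:question} therefore asks when this method is typically aimed at the right number.

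\subsection{Main contributions}

Let $\Sys$ be the space of systems $f=(f_0,\dots,f_m)$ such that $f_1,\dots,f_m$ are linearly independent at each point of $\Om$, with the topology of $C^\infty$ convergence on compact sets. Let $\Sys_*$ be the open subset of systems without equilibria, that is, with $0\notin f(\Om,K)$.

For $u\in K$, the vector space
\[
F(u)=\{w\in\R^m: u\pm\eps w\in K\text{ for some }\eps>0\}
\]
is the direction of the face of $K$ that has $u$ in its relative interior. Let $\pi_K$ be the nearest-point projection onto $K$. The answer to \eqref{eq:question} is the condition
\begin{equation}\tag{F$_k$}\label{F}
\text{the set }\{v\in\R^m:\ 1\le\dim F(\pi_Kv)\le k+1\}\text{ has Lebesgue measure zero.}
\end{equation}
A strictly convex body satisfies \eqref{F} if and only if $m\ge k+2$. A product of balls satisfies it if and only if every factor has dimension at least $k+2$. A polytope of positive dimension never does.

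\subsubsection{Generic absence of gaps}

Young measures converge \emph{narrowly} if $\iint\varphi(t,u)\,d\nu_t\,dt$ converges for every continuous $\varphi$. Their integral curves from a common point then converge uniformly.

\begin{theorem}[Gaps are generically absent]\label{thm:generic}
Assume that $K$ is semialgebraic and satisfies \eqref{F}. There is an open and dense set $\mathcal O\subset\Sys$ with the following property. If $f\in\mathcal O$, every admissible Young measure is a narrow limit of ordinary $U$-valued controls whose curves stay in $\Om$ and have the same endpoints. In particular,
\[
\Mc(\Om,X)=\My(\Om,X)\qquad\text{for all }\mathbf x_0,\ X,\ T,\ g\text{ and all continuous }L.
\]
Moreover:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{it:poly} For all large $D$, almost every polynomial system of degree at most $D$ in $\Sys$ belongs to $\mathcal O$.
\item\label{it:codim} The set $\Sys_*\setminus\mathcal O$ has infinite codimension: for every $q$, the smooth families $[0,1]^q\to\Sys_*$ that lie entirely in $\mathcal O$ are open and dense.
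\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{sec:generic}. The target may be a single point and both endpoints may lie on the boundary, so both sources of gaps are removed at once. When $U$ is a sphere, the result is a bang-bang theorem under state constraints. It makes no claim about driftless systems, which form a nowhere dense subset of $\Sys$. A sufficient condition for an individual system and an arbitrary compact $U$ is given in Theorem \ref{thm:criterion}.

\subsubsection{Structurally stable gaps}

\begin{theorem}[Otherwise, gaps are structurally stable]\label{thm:stable}
Assume that $K$ is semialgebraic, that \eqref{F} fails, and that $d\ge m+1$. There are $u^*\in K$, numbers $T,c>0$ and a nonempty open set $\mathcal U\subset\Sys_*$ with the following property. For each $f\in\mathcal U$ there are $\mathbf x_0,\mathbf x_1\in\Om$ such that, with $L=-|u-u^*|^2$, $g=0$ and $X=\{\mathbf x_1\}$,
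\[
\My(\Om,X)<+\infty\qquad\text{and}\qquad\Mc(\Om,X)\ge\My(\Om,X)+c.
\]
\end{theorem}

This is proved in Section \ref{sec:stable}. The endpoints depend on $f$, while the cost, the horizon and $c$ do not. For a polytope the construction can be carried out with a singular arc in the interior of $\Om$. In the next statement, by contrast, the gap is caused by the state constraint.

\begin{corollary}[Three inputs suffice, and two do not]\label{cor:ball}
Let $\Om$ and $U$ be the closed unit balls of $\R^d$ and $\R^m$, with $d\ge m+1$. If $m\ge3$, the systems in an open and dense subset of $\Sys$ have no gap. If $m=2$, there is a nonempty open set of systems each of which satisfies, for suitable endpoints and a fixed horizon and smooth cost,
\[
+\infty>\Mc(\Om,X)>\My(\Om,X),\qquad \Mc(\R^d,X)=\My(\R^d,X).
\]
\end{corollary}

\subsection{Ideas and organization of the paper}

\paragraph{Idea of the mechanism.}
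A relaxed trajectory cannot always be pushed into the interior of $\Om$. We therefore modify it only on short intervals where it chatters, and keep the ends of these intervals fixed. There, the mean control lies inside a face of $K$. If that face has dimension at least $k+2$, it contains two directions tangent to all the active constraints. Small loops in these directions move the state along their Lie bracket and hardly affect the constraints. Either these moves restore the endpoint after any small error, or some covector annihilates the bracket in addition to satisfying the maximum principle. The second case involves one more equation than there are unknown functions, so it does not occur generically. For smaller faces the extra equation is absent, and the resulting extremals persist under perturbation.

Several of the tools have a long history. The bracket condition is a boundary version of Goh's \cite{Goh}. Without state constraints, jet transversality was applied to singular trajectories in \cite{BK}, and it was used to exclude Goh trajectories in \cite{AG,CJT}; the last paper is the closest precedent for Section \ref{sec:generic}. The use of Baire category goes back to \cite{Cellina,DP}, and to \cite{BP} for nonlinear bang-bang theorems. The stratification argument of the appendix is in the spirit of \cite{Sussmann}.

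\paragraph{Overview of the proofs and organization of the paper.}
Section \ref{sec:setting} defines the covectors that can obstruct the approximation. Section \ref{sec:aux} shows that in their absence there is no gap. Section \ref{sec:generic} shows that they are generically absent, using a lemma proved in Appendix \ref{app}. Section \ref{sec:stable} constructs the stable gaps.

\section{General setting}\label{sec:setting}

\subsection{Young measures and chattering}

After cutting off $f$ far from $\Om$, we may assume that all integral curves exist for all times. The Young measures on $[0,T]$ form a compact metrizable space, and the curve issuing from a given point depends continuously on the measure. Every measurable function with values in $K$ is the mean of a Young measure carried by the extreme points of $K$, which belong to $U$; see \cite{Warga}. If $\nu_t$ is not a Dirac mass, then $\bar u(t)$ is not extreme, so $\dim F(\bar u(t))\ge1$.

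We will use the following case of Gamkrelidze's approximation lemma \cite{Gam}.

\begin{lemma}\label{lem:chatter}
Let the Young measures $\nu^\theta$ depend affinely on a point $\theta$ of a simplex. There are $U$-valued controls $u_n^\theta$, continuous in $\theta$ for the $L^1$ norm, that converge narrowly to $\nu^\theta$, uniformly in $\theta$.
\end{lemma}
\begin{proof}
Partition $U$ into Borel cells, and time into intervals, of diameter at most $1/n$. Pick a point in each cell. On each interval $P$, use these points in a fixed order, giving the point of the cell $Q$ the duration $\int_P\nu_t^\theta(Q)\,dt$.
\end{proof}

\subsection{Obstructions}

Covectors are written as rows, and $\row C$ denotes the row space of a matrix $C$. We put $f_w=\sum_{i=1}^mw_if_i$ for $w\in\R^m$, and $[Y,Z]=DZ\,Y-DY\,Z$. The normal cone of $K$ at $u$ is
\[
\mathcal N(u)=\{\phi\in\R^m:\phi\cdot(u'-u)\le0\text{ for all }u'\in K\}.
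\]
Given an admissible Young measure and a set $J$ of constraints, let $h_J=(h_\alpha)_{\alpha\in J}$ and
\begin{gather*}
A(t)=\partial_xf(\gamma(t),\bar u(t)),\qquad B(t)=(f_1,\dots,f_m)(\gamma(t)),\qquad C(t)=Dh_J(\gamma(t)),\\
W(t)=\{w\in F(\bar u(t)):C(t)B(t)w=0\},\qquad
\mathcal G(t)=\spn\{[f_w,f_{w'}](\gamma(t)):w,w'\in W(t)\}.
\end{gather*}

\begin{definition}
An \emph{obstruction of type $J$} consists of a set $E$ of times of positive measure and of covectors $p(t)\ne0$, $t\in E$, such that
\[
J(\gamma(t))=J,\qquad\dim F(\bar u(t))\ge1,\qquad p(t)B(t)\in\mathcal N(\bar u(t))\qquad\text{for }t\in E,
\]
and such that one of the following holds.
\begin{enumerate}[label=O\arabic*.,ref=O\arabic*]
\item\label{O1} On $E$ we have $p\in\row C$.
\item\label{O2} The function $p$ extends to a neighborhood of $E$ and is differentiable at the points of $E$, where $\dot p+pA\in\row C$ and $p\perp\mathcal G$.
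\end{enumerate}
\end{definition}

These conditions do not depend on the choice of coordinates.

\section{Preliminary auxiliary results}\label{sec:aux}

\begin{theorem}\label{thm:criterion}
Let $f$ be any smooth control-affine system and $U$ any compact set. Let $\mathcal Y$ be the set of admissible Young measures that join $\mathbf x_0$ to $\mathbf x_1$ in time $T$. If no element of $\mathcal Y$ has an obstruction, then the ordinary controls are dense in $\mathcal Y$.
\end{theorem}

The proof rests on two lemmas, for which we fix the following data. Let $\nu$ be admissible, $t_0\in(0,T)$, $J=J(\gamma(t_0))$ and $h=h_J$. Assume that
\begin{equation}\label{eq:reg}
0\in\inte\big(C(t_0)f(\gamma(t_0),K)\big)\subset\R^J.
\end{equation}
Let $I=[a,b]\ni t_0$ be an interval such that $\bar h=h\circ\gamma$ vanishes at $a$ and $b$, and on which the other constraints are inactive. Inequalities in $\R^J$ are componentwise. If $J=\emptyset$, all conditions involving $h$ are void.

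\subsection{The linearized problem}

Choose measurable functions $w_1,\dots,w_m$ on $I$ that span $W(t)$ and satisfy $\bar u(t)\pm w_i(t)\in K$. A \emph{variation} consists of a measurable $u\colon I\to K$ and of finitely many jumps $v_s\in\mathcal G(s)$, placed at times $s\in(a,b)$ that are Lebesgue points of $\bar u$ and of all the $w_i$. It determines $\xi$ and $\zeta$ through
\[
\dot\xi=A\xi+B(u-\bar u),\qquad\xi(a)=0,\qquad\xi(s+)=\xi(s)+v_s,\qquad\zeta=\bar h+C\xi .
\]
Let $\omega(t)=\min(t-a,b-t)$ and, for any function $\zeta$ on $I$, let
\[
\zeta^\circ(t)=\zeta(t)-\tfrac{t-a}{b-a}\,\zeta(b).
\]
A variation is \emph{strict} if $\zeta^\circ\ge c\,\omega$ for some $c>0$. The vectors $\xi(b)$ of the strict variations form a convex set $\mathcal E\subset\R^d$.

\begin{lemma}\label{lem:linear}
Suppose that $I$ is short enough and that $0\notin\inte\mathcal E$. Then there is a nowhere vanishing covector function $p$ on $(a,b)$, differentiable almost everywhere, such that
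\[
pB\in\mathcal N(\bar u),\qquad\dot p+pA\in\row C,\qquad p\perp\mathcal G\qquad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
\emph{Strict variations exist.} By \eqref{eq:reg} there are $c_1>0$ and $u^\pm\in K$ with $C(t_0)f(\gamma(t_0),u^\pm)=\pm2c_1(1,\dots,1)$. Away from the jumps,
\begin{equation}\label{eq:zetadot}
\dot\zeta=Cf(\gamma,u)+(\dot C+CA)\xi .
\end{equation}
Use $u^+$ on the first half of $I$, $u^-$ on the second half, and no jumps. The components of $\dot\zeta$ are then $\pm2c_1+O(|I|)$, so $\zeta^\circ\ge c_1\omega$ if $I$ is short.

\emph{Separation.} There is a covector $q\neq0$ with $q\,\xi(b)\le0$ for all strict variations. Let $\mathcal Z$ be the space of functions $\zeta\colon(a,b)\to\R^J$ with finite norm $\sup|\zeta|/\omega$, and let $\mathcal Z_+$ be its positive cone. As the variation ranges over all choices, the pairs $(q\,\xi(b),\zeta^\circ)$ form a convex subset of $\R\times\mathcal Z$ that misses $(0,\infty)\times\inte\mathcal Z_+$. Separate these two sets by the Hahn--Banach theorem. Since a strict variation exists, the coefficient of the first factor is nonzero. We obtain a positive linear functional $\ell$ on $\mathcal Z$ with
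\begin{equation}\label{eq:sep}
q\,\xi(b)+\ell(\zeta^\circ)\le0\qquad\text{for every variation.}
\end{equation}
The trivial variation gives $\ell(\bar h)=0$.

Let $\Phi(t,s)$ be the transition matrix of $A$, and let $\xi_{s,v}(t)=\mathbf 1_{t>s}\Phi(t,s)v$. Define
\[
p(s)v=q\,\xi_{s,v}(b)+\ell\big((C\xi_{s,v})^\circ\big),\qquad s\in(a,b),\ v\in\R^d.
\]
Applying \eqref{eq:sep} with $u=\bar u$ and a single jump gives $p\perp\mathcal G$ almost everywhere.

\emph{The adjoint equation.} For $a<s<s'<b$, the numbers $\ell(\mathbf 1_{(s,s']}e_\alpha)$ are nonnegative and additive in the interval. They are thus the increments of a nondecreasing function $\mu=(\mu_\alpha)$. By the positivity of $\ell$,
\[
p(s)v-p(s')\Phi(s',s)v=\ell\big(\mathbf 1_{(s,s']}C\Phi(\cdot,s)v\big)=(\mu(s')-\mu(s))\big(C(s)v+O(s'-s)\big).
\]
Hence $\dot p=-pA-\dot\mu C$ at each Lebesgue point of $A$ where $\mu$ is differentiable.

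\emph{The maximum condition.} Let $s$ be a Lebesgue point of $\bar u$ at which $\mu$ is continuous. Take $u=u'\in K$ on $(s-\tau,s]$ and $u=\bar u$ elsewhere. Then $\xi=\xi_{s,\xi(s)}+O(\tau)\mathbf 1_{(s-\tau,s]}$ and $\xi(s)=\tau B(s)(u'-\bar u(s))+o(\tau)$. Dividing \eqref{eq:sep} by $\tau\to0$ gives $p(s)B(s)(u'-\bar u(s))\le0$.

\emph{Nonvanishing.} Suppose that $p(s)=0$. Then \eqref{eq:sep} remains true when an arbitrary jump is allowed at $s$. Use $u^+$ before $s$ and $u^-$ after $s$, and choose the jump so that $\xi(b)$ is a prescribed vector $e$. Then $\xi=O(|I|+|e|)$. If $I$ is short and $e$ is small, \eqref{eq:zetadot} gives $\dot\zeta\ge c_1$ before $s$ and $\dot\zeta\le-c_1$ after $s$. Therefore
\[
\zeta^\circ\ge\big(c_1-|C(b)e|/|I|\big)\,\omega\ge0
\]
for all small $e$. Now \eqref{eq:sep} gives $q\,e\le0$ for all small $e$, which contradicts $q\neq0$.
\end{proof}

\subsection{Chattering with fixed endpoints}

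\begin{lemma}\label{lem:surgery}
Suppose that $0\in\inte\mathcal E$, and let $\tau>0$. Arbitrarily close to $\nu$ there is an admissible Young measure that is a Dirac mass at each time of $[a+\tau,b-\tau]$ and that, together with its curve, is unchanged outside $I$.
\end{lemma}

\begin{proof}
Take $d+1$ strict variations whose vectors $\xi(b)$ are the vertices of a simplex with $0$ in its interior. Their convex combinations depend affinely on a point $\theta$ of the standard simplex, and satisfy $\zeta^\circ\ge3c\,\omega$ for a fixed $c>0$. All estimates below are uniform in $\theta$, which we omit from the notation.

\emph{Step 1: replacing the jumps by loops.} At each of the finitely many jump times $s$, write
\[
v_s=\sum_{i<l}\beta_{il}\,[f_{w_i(s)},f_{w_l(s)}](\gamma(s)),
\]
with $\beta_{il}$ affine in $\theta$. Choose $\sigma_{il}\in C_c^\infty(0,1)$ with disjoint supports, with $\int\sigma_{il}=0$, and with a common value $\int(\sigma_{il}')^2=c_2>0$. Take them so small that $|\sigma_{il}'|+|\beta_{il}\sigma_{il}''|\le1$ for all $s$ and $\theta$.

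Fix an integer $n$, let $\rho\to0$, and set $\eps=nc_2\rho^2$. Call $[s,s+n\rho]$ a \emph{window}. Outside the windows let $u_\rho=\bar u+\eps(u-\bar u)$. Divide each window into $n$ intervals $P=[t_1,t_1+\rho]$. Writing $\langle\cdot\rangle$ for the average over $P$, put on $P$
\[
u_\rho=\langle\bar u\rangle+\dot\Theta,\qquad
\Theta(t_1+\rho t)=\rho\sum_{i<l}\big(\sigma_{il}(t)\langle w_i\rangle-\beta_{il}\sigma_{il}'(t)\langle w_l\rangle\big).
\]
Since $\langle\bar u\rangle\pm\langle w_i\rangle\in K$, the control $u_\rho$ takes values in $K$. It is affine in $\theta$. Let $x$ be its curve with $x(a)=\gamma(a)$.

\emph{Step 2: the endpoint.} With the convention $u_0=1$, a bounded control $u$ on $P$ moves a point $y$ to
\[
y+\sum_{i=0}^mf_i(y)\int_Pu_i+\sum_{i,l=0}^m(Df_l\,f_i)(y)\iint_{t<t'}u_i(t)u_l(t')\,dt\,dt'+O(\rho^3).
\]
The single integrals are the same for $u_\rho$ and for $\bar u$. Since $s$ is a Lebesgue point, the double integrals of $\bar u$ and of $\langle\bar u\rangle$ differ by $o(\rho^2)$. The terms that mix a constant with $\dot\Theta$ vanish, because $\Theta$ has mean zero and vanishes at the ends of $P$. The terms quadratic in $\dot\Theta$ add up to
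\[
c_2\rho^2\sum_{i<l}\beta_{il}[f_{\langle w_i\rangle},f_{\langle w_l\rangle}](y)=\frac\eps n\,v_s+o(\eps).
\]
Together with the usual linearization between windows, this gives
\begin{equation}\label{eq:expansion}
x=\gamma+\eps\xi+o(\eps)\quad\text{outside the windows,}
\end{equation}
and $x=\gamma+\eps(\xi(s)+\frac jnv_s)+o(\eps)$ at the division point $s+j\rho$.

\emph{Step 3: the constraint.} Let $H=h\circ x$. Outside the windows, $H=(1-\eps)\bar h+\eps\zeta+o(\eps)$. Inserting \eqref{eq:expansion} in $\dot H=Dh(x)f(x,u_\rho)$ shows that the derivative of this remainder is also $o(\eps)$. Therefore, outside the windows,
\[
H^\circ=(1-\eps)\bar h+\eps\zeta^\circ+o(\eps)\,\omega\ge2c\,\eps\,\omega .
\]
The same bound holds at the division points, where $\zeta^\circ$ is replaced by a convex combination of $\zeta^\circ(s)$ and $\zeta^\circ(s+)$.

On an interval $P$ we have $x-\gamma=O(\rho)$ as soon as $\eps\le\rho$. Since $CBw_i=0$ at all times, it follows that $Dh(x)f_{\langle w_i\rangle}(x)=O(\rho)$. Hence $\dot H$ is constant on $P$ up to $O(\rho)$. So $H^\circ$ differs from its affine interpolation by at most $c_3\rho^2=c_3\eps/(nc_2)$, where $c_3$ does not depend on $n$. Choosing first $n$ large and then $\rho$ small, we obtain
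\begin{equation}\label{eq:margin}
H^\circ\ge c\,\eps\,\omega\qquad\text{on }I.
\end{equation}

\emph{Step 4: chattering.} For each vertex $\theta$, choose a Young measure with mean $u_\rho$ that, outside the windows, has the form $(1-\eps)\nu+\eps\nu'$. Extend this choice affinely in $\theta$. These measures tend to $\nu$ as $\rho\to0$. Fix $\rho$ small, and decrease $\tau$ so that $[a+\tau,b-\tau]$ contains the windows. On that interval, replace the measures by the controls of Lemma \ref{lem:chatter}.

This does not change $H$ on $[a,a+\tau]$. It changes $x$ on $I$, and $\dot H$ on $[b-\tau,b]$, by arbitrarily small amounts in the uniform norm. It therefore changes $H^\circ$ by at most a small multiple of $\omega$, and \eqref{eq:margin} still gives $H^\circ\ge0$. By \eqref{eq:expansion}, the continuous map $\theta\mapsto(x(b)-\gamma(b))/\eps$ is uniformly close to $\theta\mapsto\xi(b)$. By Brouwer's theorem it has a zero. For that $\theta$ we have $x(b)=\gamma(b)$, hence $H(b)=0$ and $H=H^\circ\ge0$. The inactive constraints remain inactive.
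\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

The set $\mathcal Y$ is compact and metrizable. The total variance
\[
\operatorname{Var}(\nu)=\int_0^T\Big(\int_U|u|^2\,d\nu_t-|\bar u(t)|^2\Big)dt
\]
is upper semicontinuous, and it vanishes exactly at the ordinary controls. By Baire's theorem it suffices to show that the open sets $\{\operatorname{Var}<\delta\}$ are dense in $\mathcal Y$.

Let $\nu\in\mathcal Y$, and let $E_J$ be the set of times at which $J(\gamma(t))=J$ and $\nu_t$ is not a Dirac mass. Almost everywhere on $E_J$ we have $Cf(\gamma,\bar u)=\frac d{dt}h_J(\gamma)=0$. If \eqref{eq:reg} fails at such a time, a supporting hyperplane gives $\lambda\ne0$ with $\lambda CB\in\mathcal N(\bar u)$. Since \ref{O1} is excluded, \eqref{eq:reg} holds almost everywhere on $E_J$.

Let $t_0\in E_J$ be a density point at which \eqref{eq:reg} holds. There are arbitrarily short intervals $[a,b]$ with $a<t_0<b$ and $a,b\in E_J$, and they meet $E_J$ in sets of positive measure. Since \ref{O2} is excluded, Lemma \ref{lem:linear} gives $0\in\inte\mathcal E$ for all sufficiently short ones. By Vitali's theorem, finitely many disjoint intervals of this kind cover $\bigcup_JE_J$ up to a set of arbitrarily small measure. Apply Lemma \ref{lem:surgery} on each of them, with $\tau$ small. The result is an element of $\mathcal Y$, as close to $\nu$ as we wish, whose variance is less than $\delta$.\qed

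\section{Generic absence of obstructions and proof of Theorem \ref{thm:generic}}\label{sec:generic}

\begin{proposition}\label{prop:generic}
Let $K$ be semialgebraic. Let $J$ be the set of active constraints at some point of $\Om$, and assume that \textup{(F$_\kappa$)} holds for $\kappa=|J|$. There is an open and dense set $\mathcal O_J\subset\Sys$, with properties \ref{it:poly} and \ref{it:codim} of Theorem \ref{thm:generic}, whose systems have no obstruction of type $J$.
\end{proposition}

Condition \eqref{F} implies (F$_\kappa$) for $\kappa\le k$. Theorem \ref{thm:generic} thus follows from Theorem \ref{thm:criterion}, with $\mathcal O=\bigcap_J\mathcal O_J$. The rest of this section proves the proposition. We use standard facts on semialgebraic sets from \cite{BCR}. A Nash manifold is a semialgebraic smooth submanifold.

\subsection{Formal solutions}

Cover the compact set $\Om\cap\{h_J=0\}$ by finitely many compact subsets, each contained in a chart in which $h_J(x)=Cx$ consists of the first $\kappa$ coordinates. We work in one such chart.

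Let $\Lambda(u)=\spn\mathcal N(u)$. Partition $K$ into finitely many Nash manifolds $S$ on which $\dim F$ and $\dim\Lambda$ are constant and $\Lambda$ is smooth. The vector bundle
\[
\Sigma=\{(u,\phi):u\in S,\ \phi\in\Lambda(u)\}
\]
has the same dimension as $\pi_K^{-1}(S)=\{u+\phi:u\in S,\ \phi\in\mathcal N(u)\}$, because $u+\phi$ determines $u$ and $\phi$. Thus $\dim\Sigma\le m$. Call $S$ \emph{thin} if $\dim\Sigma<m$.

Only strata with $\dim F\ge1$ matter. If such a stratum is not thin, then $\dim F\ge\kappa+2$ on it, by (F$_\kappa$). In that case we fix a semialgebraic map that assigns to each $(u,N)\in S\times\R^{\kappa\times m}$ two independent vectors $w,w'\in F(u)\cap\ker N$. We partition its domain into Nash manifolds on which it is smooth.

On a subset of positive measure, an obstruction stays in one chart and in one stratum of each partition. There it satisfies
\begin{equation}\label{eq:E0}
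\dot x=f(x,u),\qquad Cx=0,\qquad pB=\phi,\qquad(u,\phi)\in\Sigma,\qquad p\ne0,
\end{equation}
together with one of the following:
\begin{align}
&p=\lambda C,\quad|\lambda|=1;\label{eq:E1}\\
&\dot p=-pA+\mu C\quad\text{and, if $S$ is not thin,}\quad N=CB,\quad p\,[f_w,f_{w'}](x)=0.\label{eq:E2}
\end{align}
Passing to a further subset, we may assume that the velocity $v=f(x,u)$ is either never zero or always zero.

Apply Lemma \ref{lem:formal} with $\xi=x$ in case \eqref{eq:E1} and $\xi=(x,p)$ in case \eqref{eq:E2}. The variable $c$ collects all the other unknowns, including $v$. We obtain smooth curves, with values in the same strata and with $x(0)\in\gamma(E)$, that satisfy the equations to infinite order at $t=0$. Either $\dot x(0)\neq0$, and we call this formal solution \emph{moving}, or $\dot x$ vanishes to infinite order, and we call it \emph{stationary}. The equations are invariant under translations along $\ker C$, so in the next two lemmas we take $x(0)=0$. We consider only jets for which $f_1(0),\dots,f_m(0)$ are independent.

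\subsection{Moving solutions}

\begin{lemma}\label{lem:moving}
The $(n+1)$-jets of systems that have a moving formal solution lie in a semialgebraic set $\mathcal B_n$ of codimension at least $n-O(1)$, as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal B_n$ consist of the jets for which the equations can be solved modulo $t^{n+1}$ with $\dot x(0)\neq0$. It is semialgebraic by the Tarski--Seidenberg theorem. Each unknown scalar function contributes $n+O(1)$ parameters, and each scalar equation contributes $n+O(1)$ conditions. It therefore suffices to find more independent equations on $f$ than there are unknown functions.

Fix the jet of the immersed curve $x$, and choose $d-1$ coordinate directions $\partial_l$ complementary to $\dot x(0)$. The $n$-jets in $t$ of the values $f_i(x(t))$ and of the transversal derivatives $\partial_lf_i(x(t))$ are independent linear functions of the $(n+1)$-jet of $f$.

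In case \eqref{eq:E1}, the unknowns $x$, $\lambda$ and $(u,\phi)$ amount to at most $(d-\kappa)+(\kappa-1)+m=d+m-1$ functions. Given these, the relations $pf_i=\phi_i$ are $m$ independent equations on the values of $f_1,\dots,f_m$, and $\dot x=f(x,u)$ then determines the $d$ components of $f_0$. This makes $d+m$ equations.

In case \eqref{eq:E2}, we have $\ddot x=A\dot x+B\dot u$ and $C\dot x=0$, so
\[
\tfrac d{dt}(p\,\dot x)=\phi\cdot\dot u .
\]
Given $x$ and $(u,\phi)$, this leaves $d-1$ free functions in $p$. The unknowns $x$, $p$, $\mu$ and $(u,\phi)$ thus amount to
\[
(d-\kappa)+(d-1)+\kappa+\dim\Sigma=2d-1+\dim\Sigma
\]
functions. Given these, we impose the equations in the following order.
\begin{itemize}
\item As before, there are $d+m$ equations on the values of the $f_i$. The values determine $N$, and hence $w$ and $w'$.
\item If $S$ is not thin, $p\,[f_w,f_{w'}]=0$ is an affine equation in the transversal derivatives of $f_1,\dots,f_m$. The coefficient of $p\,\partial_lf_i$ is $w_i'f_w^{\,l}-w_if_{w'}^{\,l}$, where the superscript denotes a component in the frame $(\dot x,\partial_l)$. The vectors $f_w$ and $f_{w'}$ are independent, so they are not both parallel to $\dot x$. Since $w$ and $w'$ are independent, some coefficient is nonzero at $t=0$.
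\item The transversal components of the adjoint equation prescribe the $d-1$ functions $p\,\partial_lf_0$.
\end{itemize}
This gives $2d-1+m$ equations if $\dim\Sigma<m$, and $2d+m$ equations if $\dim\Sigma=m$. In both cases they outnumber the unknowns.
\end{proof}

\subsection{Stationary solutions}

\begin{lemma}\label{lem:stationary}
The $1$-jets of systems that have a stationary formal solution lie in a semialgebraic set $\mathcal B_{\mathrm{st}}$ of codimension at least $d-\kappa+1$, all of whose elements satisfy $0\in f(0,K)$.
\end{lemma}

\begin{proof}
To infinite order, $x$ is constant. So is $u$, because $B$ is injective, and hence so are $A$, $B$, $w$, $w'$ and $Y=[f_w,f_{w'}](x)$. Fix $u\in S$. We claim that the remaining conditions have codimension at least $\dim S+1-\kappa$ in the space of $(A,B,Y)$, where $Y$ is omitted if $S$ is thin.

In case \eqref{eq:E1}, the relation $\lambda CB\in\Lambda(u)$ imposes $m-\dim\Lambda\ge\dim S$ conditions on $B$, and $\lambda$ accounts for $\kappa-1$ parameters. This proves the claim.

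In case \eqref{eq:E2}, let $V\neq0$ be the span of the Taylor coefficients of $p$. Then $VB\subset\Lambda(u)$ and $VA\subset V+\row C$, and $VY=0$ if $S$ is not thin. There is thus a linear map $\mu$ such that $p\mapsto pA-\mu(p)C$ preserves $V$. A complex eigenvector of this map gives a solution of
\[
pA=\varsigma p+\mu C,\qquad pB\in\Lambda(u)\otimes\mathbb C,\qquad pY=0\ \text{ if $S$ is not thin.}
\]
The triple $([p],\varsigma,\mu)$ accounts for $d+\kappa$ complex parameters. For each of its values, we have at least $d+\dim S+1$ independent linear conditions on $(A,B,Y)$. The complex solutions $(A,B,Y)$ therefore lie in an algebraic set of codimension at least $\dim S+1-\kappa$. Its real points have at least that real codimension, which proves the claim.

For fixed $u$ and injective $B$, the triple $(f(0,u),A,Y)$ is a surjective affine function of the remaining coordinates of the $1$-jet. So $f(0,u)=0$ adds $d$ to the codimension. Letting $u$ vary subtracts at most $\dim S$.
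\end{proof}

\subsection{Proof of Proposition \ref{prop:generic}}

Taking closures does not change the codimension of a semialgebraic set. Let $\mathcal O_J$ consist of the systems whose jets, at all points of the chosen compact sets, avoid $\overline{\mathcal B}_{\mathrm{st}}$ and, for some $n$, avoid $\overline{\mathcal B}_n$. This set is open, and its systems have no obstruction of type $J$.

Take $n$ so that $\mathcal B_n$ has codimension greater than $d$, and let $P$ range over the polynomial systems of degree at most $D$, with $D\ge n+1$. For any $f$, the jet of $f+P$ at a point $x$ is a submersive function of $P$. The point $x$ varies in a manifold of dimension $d-\kappa$, which is less than both codimensions. The pairs $(x,P)$ with a forbidden jet thus lie in finitely many manifolds of dimension less than that of the space of polynomials. Their projection has measure zero. This proves density and, with $f=0$, property \ref{it:poly}.

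Systems in $\Sys_*$ automatically avoid $\overline{\mathcal B}_{\mathrm{st}}$. For a family with $q$ parameters, repeat the argument with $\mathcal B_n$ of codimension greater than $d+q$. This proves the density in \ref{it:codim}, and openness follows from the compactness of $[0,1]^q$.\qed

\section{Stable gaps and proof of Theorem \ref{thm:stable}}\label{sec:stable}

We build a model system with an optimal trajectory whose control lies inside a small face. A Lyapunov function then shows that the optimal controls of all nearby systems stay inside small faces too.

\subsection{The faces of the control set}

Let $K_\phi$ be the set of maximizers of $\phi\cdot u$ over $K$. Since \eqref{F} fails, there is an open ball on which $\pi_K$ is smooth, $\dim F(\pi_Kv)$ is a constant $j\in\{1,\dots,k+1\}$, and the map $v\mapsto v-\pi_Kv$ has constant rank. The level sets of this map are the traces on the ball of the convex sets $\phi+K_\phi$. As they are manifolds, $\pi_Kv$ lies in the relative interior of $K_\phi$, and so $\dim K_\phi=j$.

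Locally the image is thus a submanifold $\mathcal M$ of codimension $j$, with a smooth section $\hat u(\phi)\in K_\phi$. For each $u\in K_\phi$, the function $\tilde\phi\mapsto\tilde\phi\cdot(\hat u(\tilde\phi)-u)$ on $\mathcal M$ has a minimum at $\phi$. Comparing two choices of $u$ shows that $K_\phi$ is orthogonal to $T_\phi\mathcal M$.

Let $u^*$ and $\phi^*$ correspond to the center of the ball. After a translation and a rotation of the controls, $u^*=0$ and $F(0)=\R^j\times0$. Split vectors accordingly as $u=(u',u'')$. Then $\phi^{*\prime}=0$, and near $\phi^*$ we can write
\[
\mathcal M=\{\psi=0\},\qquad\psi(\phi)=\phi'-\Gamma(\phi'')\in\R^j .
\]
We regard $\hat u$ as a function of $\phi''$, and normalize it by $\hat u'=0$, so that it vanishes at $\phi^*$. There is $c_0>0$ such that, for $\phi\in\mathcal M$ near $\phi^*$,
\begin{equation}\label{eq:face}
\hat u+\sum_{i\le j}s_i\nabla\psi_i\in K_\phi\qquad\text{whenever }|s|\le c_0 .
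\end{equation}

\begin{lemma}\label{lem:face}
Let $\phi\in\R^m$ be near $\phi^*$ and let $u\in K_\phi$. Write $u=\hat u(\phi'')+\sum_{i\le j}u_i\nabla\psi_i+e$, so that $e'=0$. Then
\[
u'\cdot\psi\ge c_0|\psi|\qquad\text{and}\qquad e=O(|\psi|^{1/2}).
\]
\end{lemma}
\begin{proof}
We have $(\phi-\tilde\phi)\cdot(u-\tilde u)\ge0$ whenever $\tilde u\in K_{\tilde\phi}$. Taking $\tilde\phi=\phi-(\psi,0)$ and the points $\tilde u$ of \eqref{eq:face} gives the first bound. Next take the point $\tilde\phi\in\mathcal M$ over $\phi''+\tau v$, with $|v|=1$, and $\tilde u=\hat u(\phi''+\tau v)$. Since the $\nabla\psi_i$ are normal to $\mathcal M$, we get $\tau\,e''\cdot v\le O(|\psi|+\tau^2)$. Optimizing over $\tau$ and $v$ gives the second bound.
\end{proof}

\subsection{The model system}

Choose a point of $\Om$ with exactly $j-1$ active constraints. Take coordinates $x=(y_1,\dots,y_m,z,\dots)$ centered there, in which $\Om=\{y_1,\dots,y_{j-1}\ge0\}$. The index $\alpha$ now runs over $1,\dots,j-1$. Near the origin let
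\[
f^*_i=\partial_{y_i}\quad(1\le i\le m),\qquad f^*_0=\Big(1-\sum_\alpha y_\alpha-\tfrac12y_j^2\Big)\partial_z .
\]
Extend these fields from a small ball to pointwise independent fields on $\R^d$, by composing their coefficients with a smooth map into the chart that is the identity near the origin. Then $f^*\in\Sys_*$.

Fix $r_0,T>0$ so small that, for $f$ near $f^*$, all curves starting in $\{|x|\le r_0\}$ stay during $[0,T]$ where these formulas hold. Let $\Psi=z+\phi^*\cdot y$, and consider the auxiliary problem
\begin{equation}\label{eq:aux}
\text{maximize }\ \Psi(x(T))-\Psi(x(0))-|x(0)|^2
\end{equation}
over the curves of $f$ in $\Om$ with controls in $K$ and $|x(0)|\le r_0$. Below, $o(1)$ denotes quantities that tend to zero as $f\to f^*$, uniformly in time and over all maximizers.

\begin{lemma}\label{lem:pmp}
For $f$ near $f^*$, problem \eqref{eq:aux} has maximizers. Each of them has a covector $p$ of bounded variation and nonnegative measures $\mu_\alpha$, carried by $\{t:y_\alpha(t)=0\}$, such that
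\[
dp=-pA\,dt-\sum_\alpha dy_\alpha\,d\mu_\alpha,\qquad u(t)\in K_{p(t)B(t)}\quad\text{a.e.}
\]
Moreover $x(t)=t\,e_z+o(1)$ and $p(t)=d\Psi+o(1)$.
\end{lemma}

\begin{proof}
For $f^*$ we have $\dot\Psi=1+\phi^*\cdot u-\sum y_\alpha-y_j^2/2\le1$. The objective is thus at most $T$. Equality requires $x(0)=0$, $u\in K_{\phi^*}\subset\R^j\times0$ and $y_1=\dots=y_j=0$, hence $u=0$. For $f$ near $f^*$, the control $u=0$, started at suitable small $y_\alpha>0$, is feasible and has value $T+o(1)$. By compactness, maximizers exist. As $f\to f^*$ their curves converge uniformly to $t\,e_z$, and their controls converge weakly to $0$.

The maximum principle with state constraints \cite[Ch.~9]{Vinter} gives $p$ and $\mu_\alpha$ as in the display, and a number $\lambda_0\ge0$, with
\[
p(T+)=\lambda_0\,d\Psi,\qquad p(0-)=\lambda_0\big(d\Psi+2x(0)^\top\big),\qquad\lambda_0+\sum_\alpha\mu_\alpha([0,T])=1 .
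\]
Take any subsequential limit of $(\lambda_0,\mu)$ as $f\to f^*$. In the limit, the $y_\alpha$ component of $p(t)$ is $\mu_\alpha([t,T])-\lambda_0(T-t)$ almost everywhere, and the other components are those of $\lambda_0\,d\Psi$. The condition at $0$ gives $\mu_\alpha([0,T])=\lambda_0T$, so $\lambda_0>0$. The maximum condition passes to the limit in integrated form and gives $pB\in\mathcal N(0)\subset F(0)^\perp$. Hence $\mu_\alpha=\lambda_0\,dt$. This limit has no atoms, so the covectors converge uniformly. Divide by $\lambda_0$ to conclude.
\end{proof}

\subsection{A Lyapunov function}

\begin{lemma}\label{lem:lyap}
For every maximizer of \eqref{eq:aux}, outside a set of times of measure $o(1)$, we have $pB\in\mathcal M$ and $u=o(1)$.
\end{lemma}

\begin{proof}
We work with functions of $(x,p)$ near the curve $(t\,e_z,d\Psi)$. Let $H_i=pf_i$ and $\phi=(H_1,\dots,H_m)$, and view $\psi$ and $\hat u$ as such functions. We write $p_i$ for the momentum of $y_i$, and $\vec H$ for the Hamiltonian vector field of $H$. Call a function \emph{reduced} if it does not depend on $p_1,\dots,p_{j-1}$. Reduced functions are Lipschitz along the extremal, since the measures act only on these momenta.

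By the implicit function theorem, the equations $\psi_1=\dots=\psi_{j-1}=0$ are equivalent to $p_\alpha=P_\alpha$, with $P_\alpha$ reduced. Put
\[
\chi_\alpha=p_\alpha-P_\alpha,\qquad\chi_j=\psi_j\big|_{p_\alpha=P_\alpha}.
\]
For $f^*$ we have $\chi=\psi$. In general $\psi=M\chi$, for a smooth matrix $M=\mathrm{Id}+o(1)$. Let $Z=\vec H_0+\sum\hat u_i\vec H_i$. With the notation of Lemma \ref{lem:face}, the extremal moves, apart from the measures, with velocity
\begin{equation}\label{eq:velocity}
Z+\sum_{i\le j}u_i\vec\psi_i+\sum_{i>j}e_i\vec H_i
=Z+\sum_{i\le j}(M^\top u')_i\,\vec\chi_i+\sum_{i>j}e_i\vec H_i+O(|\psi|).
\end{equation}

Define the reduced functions
\[
g_\alpha=\vec\chi_\alpha\chi_j,\qquad\tilde\chi=\chi_j-\sum_\alpha g_\alpha y_\alpha,\qquad\eta=(Z\tilde\chi)\big|_{p_\alpha=P_\alpha},
\]
and let $\bar y=\sum_\alpha y_\alpha\ge0$. We have $\vec\chi_iy_\alpha=\delta_{i\alpha}$ and $\vec\chi_j\chi_j=0$. Hence $\vec\chi_i\tilde\chi=O(\bar y)$ for all $i\le j$. For $f^*$, direct computation gives
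\[
g_\alpha=0,\qquad\vec H_i\tilde\chi=\vec H_i\chi_\alpha=0\quad(i\ge1),\qquad Z\chi_\alpha=p_z,\qquad\eta=p_zy_j .
\]
All these functions depend continuously on $f$. By \eqref{eq:velocity} and Lemmas \ref{lem:face} and \ref{lem:pmp}, the quantities $\psi,\bar y,\eta,g_\alpha$ are $o(1)$ along the extremal, and
\begin{gather}
\dot y_\alpha=u_\alpha+o(1),\qquad\dot\eta=u_j+o(1),\label{eq:ydot}\\
d\chi_\alpha=(1+o(1))\,dt-d\mu_\alpha,\qquad
\tfrac d{dt}\tilde\chi=\eta+O(|\psi|+\bar y)+o(1)|\psi|^{1/2}.\notag
\end{gather}

Now set
\[
V=\sum_\alpha y_\alpha\chi_\alpha+\eta\tilde\chi,\qquad Q=|\psi|+\bar y+\eta^2 .
\]
Since $y_\alpha\,d\mu_\alpha=0$, the function $V$ is Lipschitz in time. The relations above give
\[
\dot V=u'\cdot\psi+\bar y+\eta^2+o(1)\,Q\ \ge\ \tfrac12\min(c_0,1)\,Q .
\]
Also $V=O(Q^{3/2})$. Thus $V$ is nondecreasing, and its real cube root increases at a rate bounded below, uniformly in $f$, wherever $V\ne0$. Since $V=o(1)$, it vanishes identically on an interval of length $T-o(1)$.

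Almost everywhere on that interval $Q=0$. There $\psi=0$, so $e=0$. Also $\dot y_\alpha=\dot\eta=0$, so $u'=o(1)$ by \eqref{eq:ydot}. Finally $\hat u=o(1)$, and therefore $u=o(1)$.
\end{proof}

\subsection{Proof of the gap}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $f$ be near $f^*$, and let $\mathbf x_0,\mathbf x_1$ be the endpoints of a maximizer of \eqref{eq:aux}. Every admissible curve that joins them in time $T$ is again a maximizer. Recall that $u^*=0$ and $L=-|u|^2$. Lemma \ref{lem:lyap} then gives $\Mc\ge-o(1)$.

Represent the control $u$ of a maximizer by a Young measure $\nu$ carried by the extreme points of $K$. At the times given by Lemma \ref{lem:lyap}, $u(t)$ belongs to a face $K_\phi$ with $\phi\in\mathcal M$, so $\nu_t$ is carried by that face. By \eqref{eq:face}, its extreme points satisfy $|u'|\ge c_0$. Hence $\My\le-c_0^2T+o(1)$. The theorem follows with $c=c_0^2T/2$ and $\mathcal U$ a small neighborhood of $f^*$.
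\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Here $k=1$, and the faces of $K=U$ have dimension $0$ or $m$. For $m\ge3$ apply Theorem \ref{thm:generic}. For $m=2$, Theorem \ref{thm:stable} gives the gap, and $\Mc$ is finite because $U=K$.

Take a closed ball whose interior contains all the unconstrained curves that start in $\{|x|\le r_0\}$ and have duration $T$, for $f$ near $f^*$. Condition (F$_0$) holds, so Proposition \ref{prop:generic} applies to this ball with $J=\emptyset$. For an open and dense set of systems near $f^*$, these curves therefore have no obstruction. Theorem \ref{thm:criterion} then gives $\Mc(\R^d,X)=\My(\R^d,X)$.
\end{proof}

\appendix
\section{From measurable solutions to formal ones}\label{app}

\begin{lemma}\label{lem:formal}
Let $G(\xi,c)$ and $R(\xi,c)$ be vector-valued polynomials in $c$ whose coefficients are smooth in $\xi$, and let $\mathcal C$ be a Nash manifold. Let $\xi(t)$ be differentiable at the points of a set $E$ of positive measure. Suppose that for each $t\in E$ there is $c\in\mathcal C$ with
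\[
\dot\xi(t)=G(\xi(t),c),\qquad R(\xi(t),c)=0 .
\]
Then there are smooth curves $\tilde\xi(t)$ and $\tilde c(t)\in\mathcal C$, defined near $t=0$, such that $\tilde\xi(0)\in\xi(E)$, the differential equation holds, and $R(\tilde\xi,\tilde c)$ vanishes to infinite order at $t=0$.
\end{lemma}

\begin{proof}
Choose a set $E'\subset E$ of positive measure and smooth functions $\varphi_1,\dots,\varphi_n$ that vanish on $\xi(E')$ and have independent differentials there, with $n\ge0$ as large as possible. Maximality has the following consequence. If a smooth function $\varphi$ vanishes on $\xi(E'')$, with $E''\subset E'$ measurable, then
\begin{equation}\label{eq:maximal}
d\varphi(\xi(t))\in\spn\{d\varphi_i(\xi(t))\}\qquad\text{for almost every }t\in E''.
\end{equation}

Almost everywhere on $E'$ we have $d\varphi_i(\xi)\dot\xi=0$. So at $\xi=\xi(t)$ there is a solution $c\in\mathcal C$ of
\[
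R(\xi,c)=0,\qquad d\varphi_i(\xi)\,G(\xi,c)=0\quad(1\le i\le n).
\]
This is a polynomial system in $c$ whose vector of coefficients $a(\xi)$ is smooth. Choose a solution as a semialgebraic function of the coefficients, and partition its domain into Nash manifolds on which it is smooth. On a set $E''\subset E'$ of positive measure, $a(\xi(t))$ lies in one of these manifolds and in the domain of one local smooth retraction onto it. Composing, we obtain a smooth map $c(\xi)\in\mathcal C$, defined near $\xi(E'')$, that solves the system on $\xi(E'')$.

Let $Z$ be the vector field $G(\xi,c(\xi))$. By \eqref{eq:maximal}, if $\varphi\circ\xi$ vanishes almost everywhere on $E''$, then so does $(Z\varphi)\circ\xi$. By induction, all iterated $Z$-derivatives of $R(\xi,c(\xi))$ vanish at $\xi(t_0)$ for almost every $t_0\in E''$. Let $\tilde\xi$ be the integral curve of $Z$ through such a point, and let $\tilde c=c\circ\tilde\xi$.
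\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} A.~Agrachev and J.-P.~Gauthier. On the subanalyticity of Carnot--Carath\'eodory distances. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18 (2001), 359--382.
\bibitem{AKR2} N.~Augier, M.~Korda and R.~Rios-Zertuche. Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780, 2025.
\bibitem{AKR1} N.~Augier, M.~Korda and R.~Rios-Zertuche. Young measure relaxation gaps for controllable systems with smooth state constraints. arXiv:2503.13776, 2025.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BK} B.~Bonnard and I.~Kupka. Generic properties of singular trajectories. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 14 (1997), 167--186.
\bibitem{BP} A.~Bressan and B.~Piccoli. A Baire category approach to the bang-bang property. \emph{J. Differential Equations} 116 (1995), 318--337.
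\bibitem{Cellina} A.~Cellina. On the differential inclusion $x'\in[-1,+1]$. \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Nat.} 69 (1980), 1--6.
\bibitem{CJT} Y.~Chitour, F.~Jean and E.~Tr\'elat. Singular trajectories of control-affine systems. \emph{SIAM J. Control Optim.} 47 (2008), 1078--1095.
\bibitem{CKR} G.~Colombo, N.~T.~Khalil and F.~Rampazzo. State constraints, higher order inward pointing conditions, and neighboring feasible trajectories. \emph{SIAM J. Control Optim.} 60 (2022), 3326--3357.
\bibitem{DP} F.~S.~De Blasi and G.~Pianigiani. A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces. \emph{Funkcial. Ekvac.} 25 (1982), 153--162.
\bibitem{FR} H.~Frankowska and F.~Rampazzo. Filippov's and Filippov--Wa\.zewski's theorems on closed domains. \emph{J. Differential Equations} 161 (2000), 449--478.
\bibitem{FM} G.~Fusco and M.~Motta. Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints. arXiv:2102.01467, 2021.
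\bibitem{Gam} R.~V.~Gamkrelidze. \emph{Principles of Optimal Control Theory}. Plenum Press, 1978.
\bibitem{Goh} B.~S.~Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} 4 (1966), 716--731.
\bibitem{LHPT} J.~B.~Lasserre, D.~Henrion, C.~Prieur and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47 (2008), 1643--1666.
\bibitem{MPR} M.~Motta, M.~Palladino and F.~Rampazzo. Minimizers that are not impulsive minimizers and higher order abnormality. arXiv:2603.11302, 2026.
\bibitem{PV} M.~Palladino and R.~B.~Vinter. Minimizers that are not also relaxed minimizers. \emph{SIAM J. Control Optim.} 52 (2014), 2164--2179.
\bibitem{Sussmann} H.~J.~Sussmann. A weak regularity theorem for real analytic optimal control problems. \emph{Rev. Mat. Iberoamericana} 2 (1986), 307--317.
\bibitem{V93} R.~Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.} 31 (1993), 518--538.
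\bibitem{Vinter} R.~Vinter. \emph{Optimal Control}. Birkh\"auser, 2000.
\bibitem{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\end{thebibliography}

\end{document}
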